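\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\iso}{iso}

\title{Validity of inductive Venn--Abers regressors\\ from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Petej and Vovk showed that the interval output by an inductive Venn--Abers regressor
  always contains a perfectly calibrated estimate of the Winsorized test label.
  We give a simpler proof, which is self-contained and takes about a page.
  It needs no structure theory of isotonic regression:
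  one first-order inequality shows both that the estimate lies in the interval
  and that it is calibrated.
  The data only have to be exchangeable, and no moments are assumed.
\end{abstract}

\section{Introduction}

This paper concerns distribution-free estimation of the expected value of a real-valued label.
The inductive Venn--Abers regressor (IVAR) of \citet{PV26}
turns the predictions of an arbitrary regression algorithm into intervals
by fitting isotonic regression twice.
Its main guarantee \citep[Theorem~4]{PV26} involves a clipped version $Y'$ of the test label $Y$.
It says that $Y'$ rarely differs from $Y$
and that the interval always contains a random variable $S$ with $\E(Y'\mid S)=S$.

Our goal is to prove this guarantee directly from the definition of least squares.
The idea is that a perturbation of an isotonic fit cannot reduce the squared error
if it respects the order of the base predictions inside each level set of the fit.
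Perturbing by the indicator of a level set gives calibration.
Perturbing by the positive part of the difference between two fits
shows that $S$ is in the interval.
All that remains is to see how order statistics move when one label is added
and to average over the examples.

The theorem is stated in Sect.~\ref{sec:validity} and proved in Appendix~\ref{app:proofs}.

\section{Comparisons with Literature}

The only earlier proof of the theorem that we know of is in \citet[Appendix~A]{PV26}.
We keep their choice of $S$, the isotonic fit to the symmetrically Winsorized true labels.
(Using the true test label in this way is standard in Venn prediction; see \citealt{VP14}.)
Their proof is short, but it imports much of what it needs.
Ours differs from it in three places.
\begin{itemize}
\item
  They quote two results about isotonic regression from \citet{BBBB72}:
  the max-min formula and the description of the fit by block averages.
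  We replace both by Lemma~\ref{lem:main}, whose proof is a few lines long.
  Neither the max-min formula nor any property of the pool-adjacent-violators algorithm
  is used, beyond the fact that this algorithm is the way the least-squares fit is computed.
\item
  They place $S$ in the interval by considering three cases for the rank of the test label.
  We use the identities \eqref{eq:insert},
  which hold for every value of that label, ties included.
  The same identities show that $Y'$ is the symmetrically Winsorized test label,
  a fact asserted without proof in the original.
\item
  They condition on the set of permutations of the data.
  We only take expectations of finite sums,
  and this one step gives both statements of the theorem.
\end{itemize}

The tools are not new.
Lemma~\ref{lem:main} is a form of the classical first-order condition for constrained least squares.
Deriving calibration from first-order conditions and exchangeability
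is due to \citet[Theorem~4.1]{LA24}, who assume a finite second moment and do not Winsorize;
see also \citet{LA25} and \citet{AGHKZ25}.
Our derivation of \eqref{eq:monotone} is a version of the known argument
that projections onto convex sublattices preserve order \citep{NO12,NN12}.
What we add is the arrangement in which a single inequality and \eqref{eq:insert}
carry the whole proof.

The closest recent work is by \citet{GZ26},
who describe the intervals of Petej and Vovk as a special case of their own.
Their Theorem~2.2 makes a different assertion:
under a finite first moment, a calibrated estimate of $Y$ itself
is covered with probability at least $1-\alpha$.
When applying it to isotonic regression,
they take block averaging and monotonicity as known.

\section{Inductive Venn--Abers Regressors}

Fix integers $k$ and $m\ge1$ with $2m<k$, and put $n:=k+1$.
The training data are split at random into a proper training set,
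from which a measurable prediction rule $R$ is learned,
and a calibration set $(X_1,Y_1),\dots,(X_k,Y_k)$.
The test example is $(X,Y)=(X_n,Y_n)$, and the base predictions are $r_i:=R(X_i)$.
For IID data the pairs
\[
  (r_1,Y_1),\dots,(r_n,Y_n)
\]
are IID given $R$, and so they are exchangeable.
Their exchangeability is our only assumption.

Call $f\in\R^n$ \emph{isotonic} if $r_i\le r_j$ implies $f_i\le f_j$.
Such vectors form a closed convex set.
The \emph{isotonic regression} $\iso(w)$ of $w\in\R^n$
is the unique isotonic vector nearest to $w$ in the Euclidean norm.
It is a measurable function of $(r,w)$,
being continuous in $w$ for each of the finitely many orderings of the $r_i$.
Inequalities between vectors and positive parts of vectors are understood coordinatewise.

Write $\vee$ for maximum and $\wedge$ for minimum, and for $a\le b$ set
\begin{equation}\label{eq:clip}
  \clip(y;a,b):=(y\vee a)\wedge b=(y\vee a)+(y\wedge b)-y.
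\end{equation}
This function is nondecreasing in each argument.
Let $Y_{(1)}\le\dots\le Y_{(k)}$ be the order statistics of the calibration labels.
The IVAR forms two vectors of labels $L,U\in\R^n$, where $i=1,\dots,k$:
\begin{align*}
  L_i&:=\clip(Y_i;Y_{(m)},Y_{(k-m)}),
  & L_n&:=Y_{(m)},\\
  U_i&:=\clip(Y_i;Y_{(m+1)},Y_{(k-m+1)}),
  & U_n&:=Y_{(k-m+1)}.
\end{align*}
Its output is the \emph{regression interval}
\[
  [\hat y_*,\hat y^*]:=[\iso(L)_n,\iso(U)_n].
\]
This is the algorithm of \citet[Sect.~3.2]{PV26} in vector notation.

\section{Validity}
\label{sec:validity}

The \emph{Winsorized test label} is
\[
  Y':=\clip(Y;Y_{(m)},Y_{(k-m+1)}).
\]
A random variable $S$ is a \emph{selector} if $\hat y_*\le S\le\hat y^*$ for every outcome.

\begin{theorem}[Petej and Vovk]\label{thm:validity}
  Every IVAR satisfies $\Prob(Y'=Y)\ge1-2m/(k+1)$
  and has a selector $S$ such that $\E(Y'\mid S)=S$ a.s.
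\end{theorem}

Like the original statement, Theorem~\ref{thm:validity} does not require $Y'$ to be integrable.
We therefore prove its last equality in a form that is always meaningful:
\begin{equation}\label{eq:balance}
  \E\bigl((Y'-S)^+\mid S\bigr)=\E\bigl((Y'-S)^-\mid S\bigr)
  \quad\text{a.s.},
\end{equation}
with both sides in $[0,\infty]$.
For integrable $Y'$ this is $\E(Y'\mid S)=S$ in the usual sense.
In general, subtracting the finite quantity $S$ from $Y'$ does not affect
whether its positive and negative parts have finite conditional expectations given $S$.
Hence \eqref{eq:balance} yields $\E(Y'\mid S)=S$ wherever $\E(Y'\mid S)$ is defined,
i.e., is not $\infty-\infty$.

\begin{remark}
  Petej and Vovk also give a second definition of perfect calibration,
  that $S=\E(Y'\mid\mathcal F)$ a.s.\ for some $\sigma$-algebra $\mathcal F$.
  Our proof gives this for all distributions,
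  with a conditional expectation that is always defined and finite
  (Remark~\ref{rem:moments}).
\end{remark}

\section{Conclusion}

The validity of the IVAR follows from first-order optimality,
the behaviour of order statistics under insertion, and symmetry.
The proof suggests two questions.
\begin{itemize}
\item
  It never uses that the $r_i$ are totally ordered,
  so it applies unchanged to several base predictions ordered coordinatewise.
  How wide are the resulting intervals?
\item
  For very heavy tails, $\E(Y'\mid S)$ can be undefined for the standard selector
  (Remark~\ref{rem:moments}).
  Is there always another calibrated selector for which it is defined?
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Allen et~al.(2025)]{AGHKZ25}
S.~Allen, G.~Gavrilopoulos, A.~Henzi, G.-R. Kleger, and J.~Ziegel.
In-sample calibration yields conformal calibration guarantees.
arXiv:2503.03841, 2025.

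\bibitem[Barlow et~al.(1972)]{BBBB72}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk.
\emph{Statistical Inference under Order Restrictions}.
Wiley, London, 1972.

\bibitem[Gavrilopoulos and Ziegel(2026)]{GZ26}
G.~Gavrilopoulos and J.~Ziegel.
Uncertainty quantification for expectation-calibrated predictions.
arXiv:2608.26703, 2026.

\bibitem[N\'emeth and N\'emeth(2012)]{NN12}
A.~B. N\'emeth and S.~Z. N\'emeth.
Self-dual cones, generalized lattice operations and isotone projections.
arXiv:1210.2324, 2012.

\bibitem[Nishimura and Ok(2012)]{NO12}
H.~Nishimura and E.~A. Ok.
Solvability of variational inequalities on Hilbert lattices.
\emph{Mathematics of Operations Research}, 37, 2012.
doi:10.1287/moor.1120.0553.

\bibitem[Petej and Vovk(2026)]{PV26}
I.~Petej and V.~Vovk.
Inductive Venn--Abers and related regressors.
arXiv:2605.06646, 2026.

\bibitem[van~der Laan and Alaa(2024)]{LA24}
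L.~van~der Laan and A.~M. Alaa.
Self-calibrating conformal prediction.
arXiv:2402.07307, 2024.

\bibitem[van~der Laan and Alaa(2025)]{LA25}
L.~van~der Laan and A.~M. Alaa.
Generalized Venn and Venn-Abers calibration with applications in conformal prediction.
arXiv:2502.05676, 2025.

\bibitem[Vovk and Petej(2014)]{VP14}
V.~Vovk and I.~Petej.
Venn--Abers predictors.
arXiv:1211.0025, version of 2014.

\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{The inequality}

\begin{lemma}\label{lem:main}
  Let $f=\iso(w)$, and let $h\in\R^n$ satisfy $h_i\le h_j$
  whenever $r_i\le r_j$ and $f_i=f_j$.
  Then $\langle w-f,h\rangle\le0$.
\end{lemma}

\begin{proof}
  For small $\epsilon>0$ the vector $f+\epsilon h$ is isotonic:
  the constraints that $f$ meets strictly survive a small perturbation,
  and the others hold by the assumption on $h$.
  So $\|w-f\|^2\le\|w-f-\epsilon h\|^2$,
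  i.e., $2\langle w-f,h\rangle\le\epsilon\|h\|^2$.
  Let $\epsilon\to0$.
\end{proof}

We apply the lemma in two ways.
First, for any $A\subseteq\R$, both choices $h_i:=\pm\mathbf 1_A(f_i)$ are allowed, and so
\begin{equation}\label{eq:average}
  \sum_{i=1}^n(w_i-f_i)\mathbf 1_A(f_i)=0.
\end{equation}
Second, let $v\le w$, $g:=\iso(v)$, and $h:=(g-f)^+$.
As the base prediction grows,
$h$ is nondecreasing on each level set of $f$ (since $g$ is isotonic),
and $-h$ is nondecreasing on each level set of $g$ (since $f$ is isotonic).
The lemma gives $\langle w-f,h\rangle\le0$ and $\langle g-v,h\rangle\le0$.
Adding these, we get $\|h\|^2=\langle g-f,h\rangle\le\langle v-w,h\rangle\le0$.
Thus $h=0$, which means that
\begin{equation}\label{eq:monotone}
  v\le w
  \quad\Longrightarrow\quad
  \iso(v)\le\iso(w).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:validity}}

Let $a$ and $b$ be the $(m+1)$th smallest and the $(m+1)$th largest of all $n$ labels, and set
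\[
  W_i:=\clip(Y_i;a,b)\quad(i=1,\dots,n),
  \qquad
  F:=\iso(W),
  \qquad
  S:=F_n.
\]
Inserting $Y$ into the sorted list of calibration labels shows that
\begin{equation}\label{eq:insert}
  a=\clip(Y;Y_{(m)},Y_{(m+1)}),
  \qquad
  b=\clip(Y;Y_{(k-m)},Y_{(k-m+1)}).
\end{equation}
In particular, $Y_{(m)}\le a\le Y_{(m+1)}$ and $Y_{(k-m)}\le b\le Y_{(k-m+1)}$.
Since $\clip$ is monotone and $a\le W_n\le b$, we have $L\le W\le U$.
By \eqref{eq:monotone}, $S$ is a selector.
From \eqref{eq:insert} we also read off $Y\vee a=Y\vee Y_{(m)}$ and $Y\wedge b=Y\wedge Y_{(k-m+1)}$,
so $W_n=Y'$ by \eqref{eq:clip}.

Permuting the pairs $(r_i,Y_i)$ leaves $a$ and $b$ unchanged
and permutes the coordinates of $W$ and $F$ in the same way.
By exchangeability, each triple $(Y_i,W_i,F_i)$ is therefore distributed as $(Y,Y',S)$.
At most $m$ labels are below $a$ and at most $m$ are above $b$;
together with \eqref{eq:average}, this gives, for every Borel set $A$,
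\[
  \sum_{i=1}^n\mathbf 1_{\{W_i\ne Y_i\}}\le2m,
  \qquad
  \sum_{i=1}^n(W_i-F_i)^+\mathbf 1_A(F_i)
  =
  \sum_{i=1}^n(W_i-F_i)^-\mathbf 1_A(F_i).
\]
All terms are nonnegative, so we may take expectations and divide by $n$:
\[
  \Prob(Y'\ne Y)\le\frac{2m}{n},
  \qquad
  \E\bigl[(Y'-S)^+\mathbf 1_A(S)\bigr]
  =
  \E\bigl[(Y'-S)^-\mathbf 1_A(S)\bigr].
\]
These are the probability bound and \eqref{eq:balance}.
\qed

\begin{remark}
  Suppose all labels lie in a known interval $[C_*,C^*]$.
  Taking $W:=(Y_1,\dots,Y_n)$, $L:=(Y_1,\dots,Y_k,C_*)$, and $U:=(Y_1,\dots,Y_k,C^*)$,
  and omitting the clipping,
  we obtain the validity of the bounded IVAR \citep[Theorem~2]{PV26} in the same way.
\end{remark}

\begin{remark}\label{rem:moments}
  The quantity $M:=|a|\vee|b|$ is invariant under permutations,
  so the last step of the proof also works with $\mathbf 1_A(F_i,M)$
  for Borel $A\subseteq\R^2$.
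  This gives \eqref{eq:balance} conditionally on $(S,M)$.
  Both sides are now finite, as $|Y'|\le M$,
  and so $\E(Y'\mid S,M)=S$ a.s.\ for every distribution of the data.

  Given $S$ alone, the conditional expectation can really be undefined,
  so the convention in Sect.~\ref{sec:validity} is needed for the original proof as well.
  Let $k=3$, $m=1$, let $R$ be constant,
  and let the labels be IID, taking each of the values $\pm16^j$ with probability $2^{-j-1}$, $j\ge1$.
  With probability $16^{-j-1}$ the labels are $(16^j,-16^j,-16^j,16^j)$,
  in which case $S=0$ and $Y'=16^j$.
  Summing over $j$ and using symmetry,
  we see that $(Y')^+$ and $(Y')^-$ both have infinite integrals over $\{S=0\}$.
\end{remark}

\end{document}
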